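\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{Beyond the one-step rates of the\\ Difference-of-Convex algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Difference-of-Convex algorithm (DCA) with one hypoconvex term. Rotaru, Patrinos and Glineur bounded its smallest residual by telescoping a one-step inequality, and conjectured that the result is tight in four of their eight parameter regimes. We decide this conjecture. In the third regime it fails exactly on an explicit open region, and throughout that region we prove a rate with a strictly better leading constant.

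The proof combines interpolation inequalities between iterates at all distances, with geometric weights. The new constant is exact under an explicit criterion, which holds whenever the upper curvature of the subtracted term is finite and large enough. We also show that the exact leading constant is not a semialgebraic function of the curvatures, so no finite table of algebraic regimes describes it. Finally, we find the exact leading constant when the first term is the hypoconvex one.
\end{abstract}

\section{Introduction}
We are interested in the problem
\begin{equation}\tag{DC}
\operatorname*{minimize}_{x\in\R^d}\ F(x):=f_1(x)-f_2(x),
\end{equation}
where at least one term is smooth and one term may be hypoconvex (weakly convex). The Difference-of-Convex algorithm \cite{PL} repeatedly linearizes $f_2$ and minimizes the resulting model. Progress towards a critical point is measured by the residual $\|g_1-g_2\|$, where $g_\ell\in\partial f_\ell(x)$.

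For two convex terms, Abbaszadehpeivasti, de Klerk and Zamani \cite{AKZ} bounded this residual using performance estimation \cite{DT,THG}. Rotaru, Patrinos and Glineur \cite[Theorem 3.2]{RPG} allowed a hypoconvex term and proved
\begin{equation}\label{eq:old}
\tfrac12\min_{0\le k\le N}\|g_1^k-g_2^k\|^2\le\frac{F(x^0)-F(x^N)}{p_iN},
\end{equation}
with one constant $p_i$ for each of eight curvature regimes. On numerical grounds they conjectured that $p_1,\dots,p_4$ are tight for every $N$ \cite[Conjecture 3.2]{RPG}. The later paper \cite{RPG2} presents the one-step analysis for hypoconvex $f_2$ in six regimes, and \cite{RPG3} treats the gradient mapping; see also \cite{Thesis,GT}. For gradient descent, where $f_1$ is a multiple of $\|\cdot\|^2$, exact rates follow from inequalities between iterates at distance at most two \cite{RGP}. To our knowledge, $p_3$ has remained the best known constant in its regime.

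We improve \eqref{eq:old} without adding assumptions.
\begin{itemize}
\item Theorem \ref{thm:rate} gives a family of rates in regime $p_3$ that contains \eqref{eq:old}. It yields a leading constant strictly larger than $p_3$ at every point of an explicit open region $\mathcal O$.
\item Theorem \ref{thm:exact} gives a necessary and sufficient condition for the extreme member of this family to have the exact leading constant. The condition holds for all large finite $L_2$, the upper curvature of $f_2$.
\item Theorem \ref{thm:alg} shows that the exact leading constant is not semialgebraic in the curvatures.
\item Theorem \ref{thm:tight} shows that \eqref{eq:old} is tight in regimes $p_1$, $p_2$ and in the rest of $p_3$. Thus $\mathcal O$ is exactly the part of these regimes where an improvement exists.
\item Theorem \ref{thm:f1} gives the exact leading constant for hypoconvex $f_1$. It improves regimes $p_4$ and $p_6$ and needs no condition on the sum of the lower curvatures.
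\end{itemize}

Weighting inequalities by the distance between iterates, and checking the result with the shift operator, is the idea behind Zames--Falb multipliers \cite{ZF}, brought to optimization in \cite{LRP}. What is new here is the explicit optimal weighting for DCA and the matching instances. A different obstruction to closed-form rates, based on Galois theory, is studied for Nesterov's method in \cite{PS}.

\section{Theoretical background}
\begin{definition}
Let $L\in(0,\infty]$ and $\mu<L$. A proper lower semicontinuous function $f$ is in $\F_{\mu,L}$ if $f-\frac\mu2\|\cdot\|^2$ is convex and, when $L<\infty$, so is $\frac L2\|\cdot\|^2-f$. We set $\partial f(x):=\partial(f-\frac\mu2\|\cdot\|^2)(x)+\mu x$.
\end{definition}

\begin{assumption}\label{ass}
Throughout, $f_\ell\in\F_{\mu_\ell,L_\ell}$ for $\ell=1,2$, at least one of $L_1,L_2$ is finite, and $F^*:=\inf F>-\infty$.
\end{assumption}

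\noindent\textbf{DCA iteration.}
\begin{equation}\tag{DCA}\label{eq:dca}
g_2^k\in\partial f_2(x^k),\qquad x^{k+1}\in\operatorname*{argmin}_x\{f_1(x)-\ip{g_2^k}{x}\},\qquad g_1^{k+1}:=g_2^k\in\partial f_1(x^{k+1}).
\end{equation}

\noindent\textbf{Notation.} We write $\kappa_\ell:=L_\ell-\mu_\ell$ and $m:=-\mu_2$, and use $1/\infty=0$. For a run of $N$ iterations,
\[
\delta^k:=x^k-x^{k+1},\quad G^k:=g_1^k-g_2^k,\quad \Delta_k:=2\big(F(x^k)-F(x^{k+1})\big),\quad\varepsilon:=\min_{0\le k\le N}\|G^k\|.
\]

\begin{definition}
For fixed curvatures, $P_N$ is the infimum of $\varepsilon^{-2}\sum_{k<N}\Delta_k$ over all dimensions, functions and runs with $\varepsilon>0$. The \emph{exact leading constant} is $p^\infty:=\lim_N P_N/N$.
\end{definition}
Thus $P_N$ is the best possible denominator in \eqref{eq:old}, and all our tightness statements refer to it. In every case below $P_N\ge0$. Splitting a run gives $P_{N+N'}\ge P_N+P_{N'}$, so by Fekete's lemma the limit exists and $P_N\le p^\infty N$.

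To recall the four regimes, let
\[
S:=\frac1{\mu_1}-\frac1m+\frac1{L_2},\qquad\lambda_0:=-\frac1S,\qquad
\phi(c):=\frac1{c^2}\sum_{\ell=1}^2\Big(\mu_\ell+\frac{(c-\mu_\ell)^2}{\kappa_\ell}\Big),
\]
where $S$ is used only when $\mu_1>m>0$, and $\lambda_0:=\infty$ if $S=0$.

\begin{theorem}[{\cite[Theorem 3.2 and Table I]{RPG}}]\label{thm:known}
We have $P_N\ge p_iN$ in the following regimes.
\begin{itemize}
\item $p_1=\phi(L_2)$, if $L_1\ge L_2>\mu_1\ge0$ and either $\mu_2\ge0$, or $\mu_1>m>0$ and $S\le(2-L_2/m)/L_1$.
\item $p_3=\frac1{L_1+\lambda_0}+\frac1{L_2-m}$, if $L_2>\mu_1>m>0$ and $(2-L_2/m)/L_1\le S\le0$.
\item $p_2$ and $p_4$, obtained from $p_1$ and $p_3$ by exchanging the indices $1$ and $2$ of the curvatures.
\end{itemize}
\end{theorem}
Its proof uses only interpolation inequalities at the iterates, and not the lower bound on $F$. In regime $p_3$ we put
\[
a:=\mu_1\frac{L_1+\lambda_0}{\mu_1+\lambda_0}\qquad(a:=\mu_1\text{ if }S=0).
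\]
If $S<0$, then $L_1<\infty$, $\mu_1<a<L_1$, and the lower bound on $S$ is equivalent to $a\le L_2$.

\section{Rates for hypoconvex $f_2$}
\begin{definition}
The \emph{overshoot region} $\mathcal O$ is the part of regime $p_3$ where $S<0$ and $a^2<mL_2<\infty$.
\end{definition}
For any $0<m<\mu_1<L_1<\infty$, this region contains all large finite $L_2$. In $\mathcal O$, equality in \eqref{eq:old} would force consecutive steps to form an obtuse angle. As we shall see, the curvature bounds on $f_1$ then give an additional decrease, which a one-step analysis cannot detect.

The new rates depend on two parameters $\omega\in[0,1)$ and $\lambda>0$, through
\begin{equation}\label{eq:par}
\begin{gathered}
K:=\frac{\kappa_1}{(1-\omega^2)(\mu_1+\lambda)(L_1+\lambda)},\qquad\gamma:=K\omega\lambda,\qquad A:=\frac{\lambda\mu_1}{\mu_1+\lambda}-K\omega^2\lambda^2,\\
T:=\frac1{L_1+\lambda}-K\omega^2,\qquad B:=\frac{1-2\gamma}{L_2-m},\qquad p:=T+B.
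\end{gathered}
\end{equation}

\begin{definition}
The pair $(\omega,\lambda)$ is \emph{admissible} if
\[
\omega\le\min\Big\{\frac{\mu_1}{\mu_1+\lambda},\frac{\lambda}{L_1+\lambda}\Big\},\qquad A=mL_2B,\qquad\gamma\le\frac m{L_2+m}.
\]
It is \emph{saturated} if, in addition, the last inequality is an equality.
\end{definition}

\begin{theorem}[Improved sublinear rates]\label{thm:rate}
Consider regime $p_3$ with $S<0$ and $L_2<\infty$. Let $(\omega,\lambda)$ be admissible and put $\chi:=2\gamma L_2/m\in[0,2)$. Then $N\ge2$ iterations of \eqref{eq:dca} satisfy
\begin{equation}\label{eq:new}
\tfrac12\min_{0\le k\le N}\|G^k\|^2\le\frac{F(x^0)-F(x^N)}{p\,(N-\chi)},\qquad
\tfrac12\min_{0\le k\le N}\|G^k\|^2\le\frac{F(x^0)-F^*}{p\,(N-\chi)+\frac1{L_1-\mu_2}}.
\end{equation}
The pair $(0,\lambda_0)$ is admissible and gives $p=p_3$, $\chi=0$. At every point of $\mathcal O$, some admissible pair gives $p>p_3$.
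\end{theorem}

To state when the new constant is exact, define
\[
r:=\frac{\omega\lambda}{\mu_1},\quad s:=\frac{\omega L_1}\lambda,\quad\nu:=\frac{r+s}{1+rs},\quad y:=\lambda p,\quad\zeta:=\frac{y-\nu}{1-y\nu},\quad\tau:=\min\{1,2-r-s\}.
\]
For a saturated pair, $r,s,\nu,y$ lie in $(0,1)$; see Section \ref{sec:exact}.

\begin{theorem}[Exact leading constant]\label{thm:exact}
In the setting of Theorem \ref{thm:rate}, let $(\omega,\lambda)$ be saturated. Then $p^\infty=p$ if and only if
\begin{equation}\label{eq:crit}\tag{E}
\tau\zeta\ge rs.
\end{equation}
In that case $p(N-2)\le P_N\le pN$ for all $N$. For any $0<m<\mu_1<L_1<\infty$, a saturated pair satisfying \eqref{eq:crit} exists for all sufficiently large finite $L_2$.
\end{theorem}

\begin{remark}
Saturation means $L_2=A/\gamma$ and $m=A/(1-\gamma)$. Solving the first equation for $\lambda$, and using $AT-\gamma^2=K\lambda(\mu_1-L_1\omega^2)/\kappa_1$, we get
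\[
\lambda=\frac{\kappa_1L_2\omega-L_1\mu_1(1-\omega^2)}{\mu_1-L_1\omega^2},\qquad p=\frac{(1-\omega)(\mu_1+L_1\omega)}{\omega\kappa_1L_2}.
\]
The second equation then becomes a quartic in $\omega$. Table \ref{tab} gives three examples.
\end{remark}

\begin{table}[ht]
\centering
\caption{Saturated pairs satisfying \eqref{eq:crit}, with $\mu_1=1$. Decimals are rounded.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$L_1$&$-\mu_2$&$L_2$&$(\omega,\lambda)$&$p_3$&$p^\infty$&$p^\infty/p_3$\\\hline
$4$&$28/41$&$98/5$&$(1/10,\,2)$&$0.2086$&$3/14$&$1.03$\\
$10$&$0.91766$&$43.833$&$(1/20,\,10)$&$0.06339$&$0.07224$&$1.14$\\
$100$&$0.991303$&$403.53$&$(1/200,\,100)$&$0.006347$&$0.007472$&$1.18$\\\hline
\end{tabular}
\end{table}

Where Theorem \ref{thm:exact} does not give $p^\infty$ in $\mathcal O$, we improve the rate but do not determine it. The next result shows that finitely many further algebraic regimes cannot close this gap.

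\begin{theorem}[No finite table of regimes]\label{thm:alg}
The function $(\mu_1,L_1,\mu_2,L_2)\mapsto p^\infty$ is not semialgebraic on regime $p_3$.
\end{theorem}
By the Tarski--Seidenberg theorem, $p^\infty$ is therefore not the value of any semidefinite program of fixed size whose data are rational in the curvatures. Outside $\mathcal O$, no improvement is possible in the first three regimes.

\begin{theorem}[Tightness of the one-step rates]\label{thm:tight}
In regimes $p_1$ and $p_2$, and in regime $p_3$ outside $\mathcal O$, we have $P_N=p_iN$ for all $N$. In $\mathcal O$, we have $P_N>p_3N$ for all $N\ge2$.
\end{theorem}

\section{Proofs}
\subsection{Interpolation and stationary models}
In this subsection $L_1,L_2<\infty$.

\begin{theorem}[{\cite[Theorem 4]{THG}, \cite[Theorem 3.1]{RGP0}}]\label{thm:interp}
Let $0<L<\infty$ and $\kappa:=L-\mu>0$. Finitely many triplets $(x^i,g^i,f^i)$ are the points, gradients and values of some $f\in\F_{\mu,L}$ if and only if $Q_{i,j}\ge0$ for all $i,j$, where
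\[
\kappa Q_{i,j}:=f^i-f^j-\ip{g^j}{x^i-x^j}-\tfrac\mu2\|x^i-x^j\|^2-\tfrac1{2\kappa}\|g^i-g^j-\mu(x^i-x^j)\|^2.
\]
\end{theorem}

We use the change of variables underlying the proof in \cite{THG}. Put $U^i:=(g^i-\mu x^i)/\kappa$, $V^i:=x^i-U^i$ and $H^i:=(f^i-\frac\mu2\|x^i\|^2)/\kappa-\frac12\|U^i\|^2$. Then $Q_{i,j}=H^i-H^j-\ip{U^j}{V^i-V^j}$. With $u^k:=U^k-U^{k+1}$ and $v^k:=V^k-V^{k+1}$, telescoping gives, for $i<j$,
\begin{equation}\label{eq:Q}
\begin{gathered}
Q_{k,k+1}+Q_{k+1,k}=\ip{u^k}{v^k},\\
Q_{i,j}=\sum_{k=i}^{j-1}Q_{k,k+1}+\sum_{i\le k<l<j}\ip{u^l}{v^k},\qquad
Q_{j,i}=\sum_{k=i}^{j-1}Q_{k+1,k}+\sum_{i\le k<l<j}\ip{u^k}{v^l}.
\end{gathered}
\end{equation}
Write $Q^\ell,u_\ell,v_\ell$ for these quantities for $f_\ell$ along a run. Since $g_1^{k+1}=g_2^k$, we have $\kappa_1u_1^k=G^k-\mu_1\delta^k$, $\kappa_2u_2^k=G^{k+1}-\mu_2\delta^k$, $v_\ell^k=\delta^k-u_\ell^k$, and
\begin{equation}\label{eq:dec}
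\Delta_k=\Big[\mu_1\|\delta^k\|^2+\kappa_1\|u_1^k\|^2+2\kappa_1Q^1_{k,k+1}\Big]+\Big[\mu_2\|\delta^k\|^2+\kappa_2\|u_2^k\|^2+2\kappa_2Q^2_{k+1,k}\Big].
\end{equation}

A \emph{stationary model} consists of a real Hilbert space, a unitary operator $z$ on it, and two vectors $\delta,G$. The operator $z$ plays the role of advancing the iteration index. For a model we define
\begin{gather*}
\kappa_1u_1:=G-\mu_1\delta,\qquad\kappa_2u_2:=zG-\mu_2\delta,\qquad v_\ell:=\delta-u_\ell,\qquad R_\ell(j):=\ip{z^ju_\ell}{v_\ell},\\
C:=(\mu_1+\mu_2)\|\delta\|^2+\kappa_1\|u_1\|^2+\kappa_2\|u_2\|^2,
\end{gather*}
and, for $n\ge1$,
\begin{align*}
\Sigma_1^+(n)&:=\sum_{j=1}^n(n-j)R_1(j),&\Sigma_1^-(n)&:=\sum_{j=0}^n(n-j)R_1(-j),\\
\Sigma_2^+(n)&:=\sum_{j=0}^n(n-j)R_2(j),&\Sigma_2^-(n)&:=\sum_{j=1}^n(n-j)R_2(-j).
\end{align*}

\begin{lemma}[From models to instances]\label{lem:inst}
Let $\mu_1\ge0$ and $L_1>\mu_2$. If a model has $G\ne0$ and $\Sigma_\ell^\pm(n)\ge0$ for all $\ell,n$, then $P_N\le NC/\|G\|^2$ for all $N$.
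\end{lemma}
\begin{proof}
Set $x^0=g_1^0=0$, $x^{k+1}=x^k-z^k\delta$ and $g_1^{k+1}=g_2^k=g_1^k-z^kG$. The vectors with index at most $N$ span a finite-dimensional space. Choose the function values recursively so that $Q^1_{k,k+1}=Q^2_{k+1,k}=0$. By \eqref{eq:Q}, $Q^\ell_{i,i+n}=\Sigma_\ell^+(n)$ and $Q^\ell_{i+n,i}=\Sigma_\ell^-(n)$, so Theorem \ref{thm:interp} provides $f_1$ and $f_2$. As $f_1$ is convex, the points form a run of \eqref{eq:dca}. It has $\|G^k\|=\|G\|$ and $\Delta_k=C$.

It remains to make $F$ bounded below. Replace $\frac{L_1}2\|\cdot\|^2-f_1\in\F_{0,\kappa_1}$ and $f_2-\frac{\mu_2}2\|\cdot\|^2\in\F_{0,\kappa_2}$ by their infimal convolutions with $M\|\cdot\|$. This restricts their conjugates to a ball. It therefore preserves both classes and, for large $M$, the values and gradients at the iterates. Now $F$ is $\frac{L_1-\mu_2}2\|\cdot\|^2$ minus a Lipschitz function.
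\end{proof}

Both the rates and the worst cases come from the following identity.

\begin{lemma}\label{lem:id}
Let $\mu_1>0$, $\omega\in[0,1)$ and $\lambda>0$. In any model, put
\[
w:=\frac{\lambda+L_1\omega z}{1-\omega z}\,u_1,\qquad\tilde w:=\frac{\mu_1+\lambda\omega z^{-1}}{1-\omega z^{-1}}\,v_1.
\]
Then
\begin{equation}\label{eq:id1}
\mu_1\|\delta\|^2+\kappa_1\|u_1\|^2=A\|\delta\|^2+T\|G\|^2-2\gamma\ip{zG}\delta+2\kappa_1\sum_{j\ge1}\omega^jR_1(j)+K\|(1-\omega z^{-1})(w-\tilde w)\|^2.
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $1$. Since $K(1-\omega^2)=\frac1{\mu+\lambda}-\frac1{L+\lambda}$, we also have
\begin{equation}\label{eq:alt}
T=\frac1{\mu+\lambda}-K,\qquad A=\frac{\lambda L}{L+\lambda}-K\lambda^2.
\end{equation}
Substitute $\delta=u+v$ and $G=Lu+\mu v$ in \eqref{eq:id1}, and note that $\|(1-\omega z^{-1})w\|=\|(\lambda+L\omega z)u\|$. The terms in $\ip{zu}u$ and $\ip{zv}v$ match because $\gamma=K\omega\lambda$. Those in $\|u\|^2$ and $\|v\|^2$ match because, by \eqref{eq:par} and \eqref{eq:alt},
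\[
L-A-TL^2=K(\lambda^2+L^2\omega^2),\qquad\mu-A-T\mu^2=K(\mu^2+\lambda^2\omega^2).
\]
The mixed terms match provided that, as rational functions of $z$,
\[
\mu-A-TL\mu+\gamma Lz+\frac{\gamma\mu}z-\frac{\kappa\omega z}{1-\omega z}=-K\,\frac{(\lambda+L\omega z)(\mu+\lambda\omega z)(1-\omega/z)}{1-\omega z}.
\]
For $\omega>0$, both sides have the principal parts $\gamma\mu/z$ at $0$, $\gamma Lz$ at $\infty$ and $-\kappa/(1-\omega z)$ at $1/\omega$, and no other poles. Both Laurent series at $0$ have the constant term $K\omega^2(\lambda^2+L\mu)-K\lambda\mu(1-\omega^2)$. So the two sides are equal. The case $\omega=0$ follows by continuity.
\end{proof}

For $f_2$ one step suffices. For any $\gamma$ and $B=(1-2\gamma)/(L_2-m)$, expanding both sides shows that
\begin{equation}\label{eq:id2}
\mu_2\|\delta^k\|^2+\kappa_2\|u_2^k\|^2=B\big(\|G^{k+1}\|^2-mL_2\|\delta^k\|^2\big)+2\gamma\ip{G^{k+1}}{\delta^k}+\kappa_2(\kappa_2B-1)\ip{u_2^k}{v_2^k}.
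\end{equation}
By \eqref{eq:Q}, the last term is nonnegative if $\gamma\le m/\kappa_2$. It vanishes if $\gamma=m/\kappa_2$.

\subsection{Proof of Theorem \ref{thm:rate}}\label{sec:rate}
\begin{proof}
Admissibility gives $B\ge1/\kappa_2>0$ and $(1-\omega^2)T=\frac1{L_1+\lambda}-\frac{\omega^2}{\mu_1+\lambda}>0$. Put $h:=mL_2/(L_2-m)$, so that $A=h(1-2\gamma)$.

\textbf{Summing the inequalities.} Fix $1\le n\le N$. Extend the triplets of $f_1$ with indices $0,\dots,n$ to all integers by repeating the first and the last one. The increments of the points and of the gradients are then $\delta^k$ and $G^k$ for $0\le k<n$, and zero otherwise. They form a model $(\delta,G)$ in $\ell^2(\mathbb Z;\R^d)$, with $(z\delta)^k=\delta^{k+1}$.

Let $q_j:=\sum_iQ^1_{i,i+j}\ge0$. By \eqref{eq:Q},
\begin{equation}\label{eq:q}
q_j=jq_1+\sum_{l=1}^j(j-l)R_1(l),\qquad\text{hence}\qquad(1-\omega)^2\sum_{j\ge1}\omega^{j-1}q_j=q_1+\sum_{l\ge1}\omega^lR_1(l).
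\end{equation}
By Lemma \ref{lem:id}, the first brackets in \eqref{eq:dec} for $k<n$ therefore sum to
\[
\sum_{k=0}^{n-1}\big(A\|\delta^k\|^2+T\|G^k\|^2\big)-2\gamma\sum_{k=0}^{n-2}\ip{G^{k+1}}{\delta^k}+\mathcal E,
\]
where
\[
\mathcal E:=2\kappa_1(1-\omega)^2\sum_{j\ge1}\omega^{j-1}q_j+K\|(1-\omega z^{-1})(w-\tilde w)\|^2\ge0.
\]
Bound the second brackets by \eqref{eq:id2}, using $\gamma$ for $k\le n-2$ and $0$ in place of $\gamma$ for $k=n-1$. The inner products cancel, and
\[
\sum_{k<n}\Delta_k\ge\sum_{k<n}\big(T\|G^k\|^2+B\|G^{k+1}\|^2\big)-2\gamma h\|\delta^{n-1}\|^2+\mathcal E.
\]
The condition $S<0$ means $h<\mu_1$, so $\mu_1-m>h-m=hm/L_2$. Also $\Delta_k\ge(\mu_1-m)\|\delta^k\|^2$ by \eqref{eq:dec}. Hence
\begin{equation}\label{eq:main}
\sum_{k<n}\Delta_k\ge pn\varepsilon^2-\chi\Delta_{n-1}+\mathcal E.
\end{equation}

\textbf{Choosing $n$.} Take the largest $n\le N$ with $\Delta_{n-1}\le p\varepsilon^2$. All later steps have $\Delta_k>p\varepsilon^2$, so $\sum_{k<N}\Delta_k\ge p(N-\chi)\varepsilon^2$. The same bound is immediate if no such $n$ exists. It holds for every $N\ge1$ and gives the first rate. For the second, add $2(F(x^N)-F^*)\ge\|G^N\|^2/(L_1-\mu_2)$, which holds because $F$ has upper curvature $L_1-\mu_2$; this last step is as in \cite{AKZ,RPG}.

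\textbf{Strict improvement.} At $\omega=0$, the equation $A=h(1-2\gamma)$ reads $\lambda\mu_1/(\mu_1+\lambda)=h$. Its solution is $\lambda_0$, which gives $p=p_3$. By the implicit function theorem there is a smooth branch $\lambda(\omega)$ of solutions, and it is admissible for small $\omega>0$. Along this branch,
\[
A=\frac{\lambda\mu_1}{\mu_1+\lambda}+O(\omega^2),\qquad T=\frac1{L_1+\lambda}+O(\omega^2),
\]
so $T-\frac1{L_1+\lambda_0}=-(A-h)/a^2+O(\omega^2)$. As $A-h=-2\gamma h$,
\[
p-p_3=\frac{2\gamma}{L_2-m}\Big(\frac{mL_2}{a^2}-1\Big)+O(\omega^2).
\]
Since $\gamma/\omega$ has a positive limit, this is positive in $\mathcal O$ for small $\omega>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{sec:exact}
\begin{proof}
Saturation gives $\omega>0$, $B=1/\kappa_2$, $\gamma=mB$ and $A=\gamma L_2$. Admissibility gives $0<r,s\le1-\omega$, and hence $0<\nu<1$.

\textbf{Step 1: models that cancel the square.} Any unitary $z$ and vector $w$ generate a model through
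\begin{equation}\label{eq:gen}
u_1=\frac{1-\omega z}{\lambda(1+sz)}\,w,\qquad v_1=\frac{1-\omega z^{-1}}{\mu_1(1+rz^{-1})}\,w,\qquad\delta=u_1+v_1,\qquad G=L_1u_1+\mu_1v_1.
\end{equation}
Here $\tilde w=w$, so \eqref{eq:id1} and \eqref{eq:id2} give
\begin{equation}\label{eq:cost}
C=p\|G\|^2+2\kappa_1\sum_{j\ge1}\omega^jR_1(j).
\end{equation}
Over the common denominator $D:=\lambda\mu_1(1+sz)(1+rz^{-1})$, the numerators of $\delta$ and $G$ are
\[
\mu_1+\lambda-\omega^2(L_1+\lambda)+\kappa_1\omega z\qquad\text{and}\qquad\mu_1(L_1+\lambda)-\omega^2L_1(\mu_1+\lambda)+\kappa_1\lambda\omega z^{-1}.
\]
With $e:=\frac{\kappa_1}{K\lambda}D^{-1}w$, this says $\delta=(\lambda T+\gamma z)e$ and $zG=(\lambda\gamma+Az)e$. By saturation,
\begin{equation}\label{eq:uv2}
\kappa_2u_2=m(y+z)e,\qquad\kappa_2v_2=\lambda(L_2T-\gamma)e.
\end{equation}
To find the signs, take the scalar case $z=-1$, $w=1$. There $u_1,v_1,e>0$, so $G>\mu_1\delta>m\delta>0$ and $u_2<0<v_2$. Thus $L_2T>\gamma$ and $0<y<1$, which implies $|\zeta|<1$.

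\textbf{Step 2: the white model.} Let $z$ be the shift on $\ell^2(\mathbb Z)$ and $w$ a coordinate vector, so that the vectors $z^jw$ are orthonormal. Put $\Pi(t):=(1+rt)(1+st)$. Then
\[
R_1(j)=\frac1{\lambda\mu_1}\Big\langle z^j\frac{(1-\omega z)^2}{\Pi(z)}w,\,w\Big\rangle,
\]
which vanishes for $j\ge1$. Hence $\Sigma_1^+\equiv0$ and $C=p\|G\|^2$.

Let $\rho_j=\rho_{-j}:=\ip{z^je}e/\|e\|^2$. These correlations are also those of $\Pi(z)^{-1}w$, a vector orthogonal to $z^{-j}w$ for $j\ge1$. Therefore $\rho_j+(r+s)\rho_{j-1}+rs\rho_{j-2}=0$ for $j\ge1$. This gives $\rho_1=-\nu$ and
\[
\sum_{j\ge0}\rho_jt^j=\frac{1+rs\nu t}{\Pi(t)},\qquad\sum_{j\ge0}\rho_{j+1}t^j=-\frac{\nu+rst}{\Pi(t)}.
\]
By \eqref{eq:uv2}, $R_2(j)$ is a fixed positive multiple of $y\rho_j+\rho_{j+1}$ for $j\in\mathbb Z$. With $W(t):=1/((1-t)^2\Pi(t))$ and some $c_2>0$, we obtain
\begin{equation}\label{eq:gf}
\begin{gathered}
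\sum_{n\ge1}\Sigma_1^-(n)t^{n-1}=\frac{(1-\omega t)^2}{\lambda\mu_1}W,\\
\sum_{n\ge1}\Sigma_2^+(n)t^{n-1}=c_2(\zeta-rst)W,\qquad\sum_{n\ge1}\Sigma_2^-(n)t^{n-1}=c_2\,t(1-rs\zeta t)W.
\end{gathered}
\end{equation}

\textbf{Step 3: signs of the coefficients.} For $b\in\{r,s\}$, the coefficient of $t^n$ in $\frac{1-\omega t}{(1-t)(1+bt)}$ is
\[
\frac{1-\omega+(\omega+b)(-b)^n}{1+b}\ge1-\omega-b\ge0.
\]
So $\Sigma_1^-\ge0$. The same formula with $0$ in place of $\omega$ gives numbers in $[0,1]$. Hence the coefficient of $t^{n-1}$ in $W$ lies in $[0,n]$.

Next write
\[
(1-\tau t)W=\frac{\sum_nY_nt^n}{(1-r^2t^2)(1-s^2t^2)},\qquad\sum_nY_nt^n:=\frac{(1-\tau t)(1-rt)(1-st)}{(1-t)^2}.
\]
We have $Y_0=1$ and $Y_1=2-r-s-\tau\ge0$. If $\tau=1$, then $Y_2=(1-r)(1-s)$. Otherwise $Y_2=rs-(r+s-1)^2\ge0$, because $0<r+s-1\le rs<1$. For $n\ge3$, $Y_n-Y_{n-1}=(1-\tau)(1-r)(1-s)\ge0$. So the coefficients of $(1-\tau t)W$ are nonnegative. They are at least $1-r-s$ when $r+s\le1$.

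\textbf{Step 4: sufficiency.} Assume \eqref{eq:crit}. Then $0<\zeta<1$ and $\tau\ge rs\zeta$. Write
\[
\zeta-rst=\zeta(1-\tau t)+(\tau\zeta-rs)t,\qquad1-rs\zeta t=(1-\tau t)+(\tau-rs\zeta)t.
\]
By Step 3, $\Sigma_2^\pm\ge0$. Lemma \ref{lem:inst} gives $P_N\le pN$, and Section \ref{sec:rate} gives $P_N\ge p(N-2)$.

\textbf{Step 5: necessity.} Assume $p^\infty=p$, so that $P_N\le pN$. We show that nearly worst runs approach the white model. After rescaling, there are runs of each length $N$ with $\varepsilon=1$ and $\sum_k\Delta_k\le pN+1$.

Apply Theorem \ref{thm:rate} to such a run with its first or last step removed. This gives $\Delta_0,\Delta_{N-1}\le3p+1$. By \eqref{eq:dec}, $G^0$ and $G^N$ stay bounded. By \eqref{eq:main} with $n=N$, so does $\mathcal E$.

Take the model of Section \ref{sec:rate} with $n=N$, divide its inner product by $N$, and let $N\to\infty$. The norms of $\delta$ and $G$ stay bounded by \eqref{eq:dec}, and $\|G\|\ge1$. Since $\mathcal E/N\to0$ and $\omega>0$, we get $\|w-\tilde w\|\to0$ and $q_j/N\to0$ for each $j$. Taking second differences in \eqref{eq:q} shows that $R_1(j)\to0$ for each $j\ge1$.

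By the definitions of $w$ and $\tilde w$, we have $\ip{z^jw}{\tilde w}=\sum_{l\ge0}b_lR_1(j+l)$ for a fixed absolutely summable sequence $(b_l)$. By dominated convergence, $\ip{z^jw}w\to0$ for $j\ne0$. Moreover, \eqref{eq:gen} holds up to errors that tend to zero in norm. Along a subsequence $\|w\|^2\to c$, and $c>0$ because $\|G\|\ge1$. So each $\Sigma_2^+(n)$ tends to $c$ times its value in the white model.

Now extend the triplets of $f_2$ by repetition as well. By \eqref{eq:Q} and $Q^2_{k,k+1}\le\ip{u_2^k}{v_2^k}$,
\[
0\le\frac1N\sum_iQ^2_{i,i+n}\le\frac1N\sum_{j=0}^n(n-j)\sum_k\ip{u_2^{k+j}}{v_2^k}.
\]
These increments differ from the vectors $u_2,v_2$ of the model only at $k=-1$ and $k=N-1$, by $\pm G^0/\kappa_2$ and $\pm G^N/\kappa_2$. The right-hand side is thus $\Sigma_2^+(n)+o(1)$. Hence $\Sigma_2^+\ge0$ in the white model. There, by \eqref{eq:gf},
\[
\Sigma_2^+(2)=c_2\big((2-r-s)\zeta-rs\big),\qquad\lim_n\frac{\Sigma_2^+(n)}n=c_2\frac{\zeta-rs}{\Pi(1)}.
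\]
Both are nonnegative, which gives \eqref{eq:crit}.

\textbf{Step 6: large $L_2$.} Put $\bar\lambda:=m\mu_1/(\mu_1-m)$. The map $(\omega,\lambda)\mapsto(\gamma,A)$ does not involve $L_2$ and sends $(0,\bar\lambda)$ to $(0,m)$. Its Jacobian there is diagonal with positive entries. For large $L_2$, the equation $(\gamma,A)=(m/\kappa_2,mL_2/\kappa_2)$ therefore has a solution tending to $(0,\bar\lambda)$, and $\omega>0$ because $\gamma>0$. This pair is saturated for large $L_2$. Since $r,s\to0$ and $\zeta\to\bar\lambda/(L_1+\bar\lambda)>0$, it eventually satisfies \eqref{eq:crit}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}
We show that, just after \eqref{eq:crit} fails, $p^\infty-p$ is positive but exponentially small.

\begin{proof}
\textbf{A curve of parameters.} For $\omega\in I:=[\frac1{10},\frac18]$, take
\[
\mu_1=1,\qquad L_1=4,\qquad\lambda=2,\qquad L_2=\frac{2(1-2\omega^2)}\omega,\qquad m=\frac{2(1-2\omega^2)}{3-\omega-3\omega^2}.
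\]
Then $L_2>15$ and $0.67<m<0.7$, so we are in regime $p_3$ with $S<0$. The pair $(\omega,2)$ is saturated, with $r=s=2\omega\le\frac14$, $\tau=1$ and $p=\frac{(1-\omega)(1+4\omega)}{6(1-2\omega^2)}$.

The function $\eta:=rs-\zeta$ is rational in $\omega$ and has no pole in $I$. It equals $\frac1{25}-\frac1{19}<0$ at $\frac1{10}$ and $\frac1{16}+\frac2{83}>0$ at $\frac18$. Let $\omega_*$ be its largest zero in $I$. For $\omega>\omega_*$ we have $0<\eta=O(\omega-\omega_*)$, and $p^\infty>p$ by Theorems \ref{thm:rate} and \ref{thm:exact}. All constants below are uniform on $I$.

By Step 3 above, the white model still has $\Sigma_1^\pm\ge0$ and $\Sigma_2^-\ge0$. Writing $\zeta-rst=rs(1-t)-\eta$, we also get
\begin{equation}\label{eq:def}
\Sigma_2^+(n)\ge c_2\big(\tfrac12rs-\eta n\big).
\end{equation}
So only inequalities between distant iterates can fail.

\textbf{Repairing the model.} Let $J:=\lfloor rs/(4\eta)\rfloor$, which tends to infinity as $\omega\downarrow\omega_*$. Let $\psi(j):=\min\{1,\exp(\theta(|j|-J))\}$, with $\theta>0$ fixed below. Consider
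\[
\beta(j):=\mathbf 1_{j=0}+\frac{\psi(j)}{2J}=\Big(\mathbf 1_{j=0}-\frac{1-\psi(j)}{2J}\Big)+\frac1{2J}.
\]
Since $\sum_j(1-\psi(j))<2J$, the bracket has diagonally dominant Toeplitz matrices with positive diagonal. So $\beta$ is a positive semidefinite sequence. By Herglotz's theorem there are a unitary $z$ and a vector $w$ with $\ip{z^jw}w=\beta(j)$. The model they generate through \eqref{eq:gen} has correlations
\[
\hat R_\ell(j)=R_\ell(j)+\frac1{2J}\sum_iR_\ell(i)\psi(j-i),
\]
where $R_\ell$ refers to the white model.

We have $R_\ell(i)=O(2^{-|i|})$. The sum $\sum_iR_\ell(i)$ equals the product $u_\ell v_\ell$ in the scalar case $z=w=1$, which is positive by \eqref{eq:gen} and \eqref{eq:uv2}. Also $|\psi(j-i)-\psi(j)|\le(\exp(\theta|i|)-1)\psi(j)$. We can therefore fix $\theta\in(0,\ln2)$ and $c,c'>0$, independent of $J$, such that
\begin{equation}\label{eq:pert}
\frac cJ\,\psi(j)\le\hat R_\ell(j)-R_\ell(j)\le\frac{c'}J\,\psi(j)\qquad\text{for all }j,\ell.
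\end{equation}

Thus none of the four sums $\Sigma_\ell^\pm(n)$ decreases. For $n\le2J$, the bound \eqref{eq:def} is already nonnegative. For $n>2J$, the sum $\Sigma_2^+(n)$ gains at least $\frac cJ\sum_{j=J}^n(n-j)\ge cn/4$. This exceeds $c_2\eta n$ when $\omega$ is close to $\omega_*$. So Lemma \ref{lem:inst} applies to the new model.

Its value of $\|G\|^2$ differs from the white one by $O(1/J)$. By \eqref{eq:cost} and \eqref{eq:pert},
\[
C-p\|G\|^2\le2\kappa_1c'\sum_{j\ge1}\omega^j\exp(\theta(j-J))=O(\exp(-\theta J)).
\]
Hence, for some $c''>0$,
\[
0<p^\infty-p=O\Big(\exp\Big(-\frac{c''}{\omega-\omega_*}\Big)\Big)\qquad\text{as }\omega\downarrow\omega_*.
\]
If $p^\infty$ were semialgebraic, then $t\mapsto1/(p^\infty-p)(\omega_*+1/t)$ would be semialgebraic and would grow at least exponentially. But a semialgebraic function of one variable is polynomially bounded at infinity \cite[Proposition 2.6.1]{BCR}.
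\end{proof}

\subsection{Proof of Theorem \ref{thm:tight}}\label{sec:tight}
The two models used here are analogues of the scalar example in \cite{AKZ} and of the planar worst case for gradient descent in \cite{RGP}. When constructing instances, we replace an infinite $L_\ell$ by a large finite value and pass to the limit. This is allowed because the classes increase with $L_\ell$ and $P_N$ is an infimum.

\begin{proof}
\textbf{Regimes $p_1$ and $p_2$.} Take the scalar model $z=\delta=1$, $G=c$, with $c>0$ and $\max_\ell\mu_\ell\le c\le\min_\ell L_\ell$. All $R_\ell(j)$ are nonnegative. If $\mu_1\ge0$ and $L_1>\mu_2$, Lemma \ref{lem:inst} gives
\begin{equation}\label{eq:line}
P_N\le\phi(c)N.
\end{equation}
Choose $c=L_2$ in regime $p_1$ and $c=L_1$ in regime $p_2$. In the second case $\phi(L_1)$ does not depend on $\mu_1$, so a negative $\mu_1$ may be replaced by $0$.

\textbf{Regime $p_3$ outside $\mathcal O$.} If $L_2=\infty$, then $\phi(a)=p_3$ and \eqref{eq:line} applies. Otherwise, \eqref{eq:dec}, \eqref{eq:id1} and \eqref{eq:id2} at $(0,\lambda_0)$ give
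\begin{equation}\label{eq:one}
\begin{aligned}
\Delta_k={}&\frac{\|G^k\|^2}{L_1+\lambda_0}+\frac{\|G^{k+1}\|^2}{L_2-m}+\frac{\mu_1}{a\kappa_1}\|G^k-a\delta^k\|^2\\
&+\frac{2m\kappa_2}{L_2-m}\ip{u_2^k}{v_2^k}+2\kappa_1Q^1_{k,k+1}+2\kappa_2Q^2_{k+1,k},
\end{aligned}
\end{equation}
which extends to $S=0$ by continuity. In $\R^2$, take $z=\operatorname{diag}(1,-1)$, $\delta=(\cos\alpha,\sin\alpha)$ and $G=a\delta$, with
\[
\cos2\alpha=\frac{a^2-mL_2}{a(L_2-m)}.
\]
This number lies in $[-1,1]$ because $m<a\le L_2$. Then
\[
\kappa_2^2R_2(j)=(a+m)(L_2-a)\cos^2\alpha-(-1)^j(a-m)(L_2+a)\sin^2\alpha
\]
is zero for even $j$ and nonnegative for odd $j$. Next, $\kappa_1^2R_1(j)$ equals $(a-\mu_1)(L_1-a)$ times $1$ or $\cos2\alpha$. It is nonnegative, since $a=\mu_1$ or $a^2\ge mL_2$ outside $\mathcal O$. By \eqref{eq:one}, $C=p_3\|G\|^2$, and Lemma \ref{lem:inst} gives $P_N\le p_3N$.

\textbf{Region $\mathcal O$.} Suppose $P_2=2p_3$, and take two-step runs with $\varepsilon=1$ and $\Delta_0+\Delta_1\to2p_3$. Then $\|G^k\|\to1$, and the last four terms of \eqref{eq:one} tend to zero for $k=0,1$. In particular, $\ip{u_2^0}{v_2^0}\to0$ and $\|\delta^0\|\to1/a$ give
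\[
\ip{G^1}{\delta^0}\to\frac{1-mL_2/a^2}{L_2-m}<0.
\]
By \eqref{eq:Q},
\[
Q^1_{0,2}=\ip{u_1^1}{v_1^0}+o(1)=\frac{(a-\mu_1)(L_1-a)}{a\kappa_1^2}\ip{G^1}{\delta^0}+o(1),
\]
which is eventually negative. This contradicts Theorem \ref{thm:interp}. Hence $P_N\ge P_2+(N-2)p_3>p_3N$ for $N\ge2$.
\end{proof}

\section{Rates for hypoconvex $f_1$}
Now let $\mu_1<0$. The analysis in \cite{RPG} uses only the relation $g_1^{k+1}=g_2^k$. However, \eqref{eq:dca}, as defined there and here, selects a global minimizer. It is classical that $f_1$ agrees with its convex envelope at such a point. As a result, the negative curvature affects only the first iteration.

\begin{theorem}\label{thm:f1}
Let $\mu_1<0\le\mu_2<L_1$, with no condition on $\mu_1+\mu_2$. Let $\bar p$ be the value of $\phi(\min\{L_1,L_2\})$ with $\mu_1$ replaced by $0$. Then
\[
\bar p\,(N-1)+\frac1{L_1}+\frac1{L_2}\le P_N\le\bar p\,N\qquad\text{for all }N\ge1.
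\]
In particular, $p^\infty=\bar p\ge1/L_1+1/L_2$.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:line} and $\F_{0,L_1}\subset\F_{\mu_1,L_1}$. For $j\ge1$, global minimality gives $f_1(x)\ge f_1(x^j)+\ip{g_1^j}{x-x^j}$ for all $x$. Take $x=x^i-(g_1^i-g_1^j)/L_1$ and, if $L_1<\infty$, use the quadratic upper bound on $f_1$ at $x^i$. We obtain
\[
f_1(x^i)-f_1(x^j)-\ip{g_1^j}{x^i-x^j}\ge\frac{\|g_1^i-g_1^j\|^2}{2L_1}\qquad(i\ge0,\ j\ge1).
\]
The case $(i,j)=(0,1)$, added to the same inequality for $f_2\in\F_{0,L_2}$ with $(i,j)=(1,0)$, gives $\Delta_0\ge\|G^0\|^2/L_1+\|G^1\|^2/L_2$.

The triplets of $f_1$ with indices $1,\dots,N$ are interpolated by some $\bar f_1\in\F_{0,L_1}$. This follows from Theorem \ref{thm:interp} if $L_1<\infty$, and by taking a maximum of affine functions otherwise. So $x^1,\dots,x^N$ is a run for $\bar f_1-f_2$, which lies in regime $p_1$ or $p_2$. Theorem \ref{thm:known} gives $\sum_{k=1}^{N-1}\Delta_k\ge\bar p(N-1)\varepsilon^2$.
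\end{proof}

In the interior of regime $p_3$ we have $\partial p_3/\partial m=(1-L_2^2/a^2)/(L_2-m)^2<0$. By symmetry, $p_4$ is strictly increasing in $\mu_1$ in the interior of its regime. Since $p_4\le\bar p$ and $\bar p$ does not depend on $\mu_1$, it follows that $p_4<\bar p$ there. So the tightness conjecture also fails for $p_4$. The constant $p_6=(\mu_1+\mu_2)/\mu_1^2$ of \cite{RPG} tends to zero as $\mu_1\downarrow-\mu_2$, so the ratio $\bar p/p_6$ is unbounded.

\begin{remark}
One may relax \eqref{eq:dca} and accept any stationary point of the subproblem. Exchanging $f_1$ with $f_2$ and reversing a run then preserves $g_1^{k+1}=g_2^k$, the residuals and the total decrease. For this relaxed method, all our statements on $P_N$ and $p^\infty$ in regime $p_3$ carry over to regime $p_4$.
\end{remark}

\section{Conclusion}
Telescoping a one-step inequality gives the exact rate of DCA in regimes $p_1$ and $p_2$, and in regime $p_3$ precisely outside the overshoot region. Inside that region, inequalities between distant iterates yield a better leading constant, which is exact under condition \eqref{eq:crit}. When $f_1$ is hypoconvex, the exact leading constant is the one for convex $f_1$.

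Two questions remain open. The first is the value of $p^\infty$ in the rest of $\mathcal O$, where Theorem \ref{thm:alg} rules out a piecewise algebraic answer. The second is the exact value of $P_N$ under \eqref{eq:crit}, which we have located to within two iterations.

\end{document}
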